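\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[breakable]{tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\wa}{w_{\mathrm{alg}}}
\newcommand{\iw}[1]{\ensuremath{\mathrm{IW}(#1)}}
\newcommand{\lw}[1]{\ensuremath{\mathrm{LW}(#1)}}
\newcommand{\ow}[1]{\ensuremath{\mathrm{OW}(#1)}}
\newcommand{\eps}{\varepsilon}

\title{General Policies, Algebraic Width, and the Cost of Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Width-based search can solve a planning problem optimally by virtue of a general
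policy that it does not know. Bonet and Geffner proved that if an optimal policy
is represented in an instance by tuples of at most $k$ atoms, then the instance
has width at most $k$. It is thus solved in time $\O(bN^{2k-1})$, where $N$ is the
number of atoms and $b$ is the branching factor. We strengthen this theorem in two
ways, assuming, as they do, that $k$ is fixed, that actions flip a bounded number
of atoms, and that successors are generated in constant time. First, tuples can be
replaced by conditions $f\neq0$, where $f$ is an unknown polynomial of degree $k$
with coefficients in an unknown abelian group. An optimal plan is then found in
polynomial time with $\O(N^k\log N)$ expansions. Degree two already covers problems
of width $\Omega(N)$. Second, for tuples, the exponent $2k-1$ can be lowered under
bounds on the optimal plan length $L$. For $k\ge3$, it drops to $2k-1-\eta/3$ if
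$L\le N^{k-\eta}$ with $0<\eta\le1$, and to $25k/16+\O(1)$ if $L$ is bounded by a
polynomial whose degree does not depend on $k$. We also show that the number of
expansions is optimal up to a logarithmic factor for simulator-based search, and
that finding a plan becomes NP-hard if the policy may waste a single step.
\end{abstract}

\section{Introduction}

The procedure \iw{k} is a breadth-first search that discards a state unless it is
the first to contain some tuple of at most $k$ atoms. It expands $\O(N^k)$ states
in a problem with $N$ atoms, and it finds an optimal plan when the \emph{width} of
the problem is at most $k$ \citep{lg12}. Many benchmark domains have width one or
two when the goal is a single atom.

\citet{bg24} account for this fact in terms of general policies. Their main theorem
concerns an optimal policy $\pi$ and a set $T$ of tuples of size at most $k$. If the
cheapest states that achieve the tuples in $T$ are exactly the states on some
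executions of $\pi$, then the width is at most $k$. The problem is therefore solved
optimally in time $\O(bN^{2k-1})$, for branching factor $b$, by a search that knows
neither $\pi$ nor $T$. Later work has studied the complexity of computing the width
\citep{nguyen26,ks26}. To our knowledge, it has not improved this guarantee.

The theorem raises two questions. Must the policy be represented by tuples, a
requirement that depends heavily on the encoding? And must a search with $\O(N^k)$
expansions take time of order $bN^{2k-1}$?

For the first question, we regard a tuple as a monomial and allow any polynomial of
degree $k$ in its place. The coefficients can be real, or integers modulo an unknown
number, or elements of any abelian group. One algorithm handles all these cases
together, by discarding the states that lie in the integer lattice generated by the
earlier ones. It finds an optimal plan in polynomial time with $\O(N^k\log N)$
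expansions. The resulting \emph{algebraic width} never exceeds the width, and it can
be at most $2$ when the width is linear in $N$.

For the second question, we give faster algorithms for problems of width at most
$k$. The optimal plan length $L$ of such a problem is always $\O(N^k)$. For every
$k\ge3$, we obtain a polynomial speedup as soon as $L\le N^{k-\eta}$ for some
$\eta>0$. When $L\le N^\lambda$ for a fixed $\lambda$, the leading term of the
exponent falls from $2k$ to $25k/16$. These two algorithms use fast matrix
multiplication. A third, elementary one takes time $\O(bN^kL^{k-1})$ for $k\ge2$.

We begin with the background on planning, width, and policies. We then develop
algebraic width, the faster algorithms, and two lower bounds. A summary, the
limitations, and related work close the paper.

\section{Planning}

A planning problem $P$ has $N$ ground atoms, and a \emph{state} is the set of atoms
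that are true in it. There is an initial state $s_0$ and a set of goal states, and
each state has at most $b$ successors. A \emph{plan} is a path from $s_0$ to a goal
state. We write $\cost(s)$ for the length of a shortest path from $s_0$ to $s$, and
$L$ for the length of an optimal plan. We leave aside the trivial case $L\le1$.
A \emph{tuple} $t$ is a set of atoms, and it is true in $s$ if $t\subseteq s$.
The number of tuples of size at most $k$ is denoted by $D$, so $D=\O(N^k)$.

\begin{assumption}[Cost model]
The integer $k\ge1$ is fixed. Every transition flips a bounded number of atoms, as
in a fixed STRIPS domain. Generating a successor with its list of flipped atoms, and
testing whether it is a goal, take constant time.
\end{assumption}

These are the assumptions behind the bound $\O(bN^{2k-1})$. All other work is
charged on a random-access machine with words of $\O(\log N)$ bits.

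Let $\omega(x,y,z)$ be the exponent of multiplying an $N^x\times N^y$ matrix by an
$N^y\times N^z$ matrix over the rationals, and let $\omega=\omega(1,1,1)$. For
integer entries of $\O(\log N)$ bits, the product takes time
$\O(N^{\omega(x,y,z)+\eps})$. Here and below, $\eps>0$ is an arbitrarily small
constant. The function $\omega(x,y,z)$ is symmetric, monotone, homogeneous, and at
least the sum of any two of its arguments. By splitting into square blocks, a
product with dimensions $n_1,n_2,n_3\ge B$ takes time
\begin{equation}\label{eq:tile}
  \O(n_1n_2n_3\,B^{\omega-3+\eps}).
\end{equation}
For numerical values we use Theorem~1.2 of \citet{abz26}, which extends the square
bound of \citet{openai26}; see also \citet{uznanski26}. It states that over every
field, $\omega(x,y,z)\le(xy+yz+zx)^2/(4xyz)$ if $x\ge y\ge z$ and $z(x+y)>xy$. Hence
\begin{equation}\label{eq:omega}
  \omega\le 9/4 \qquad\text{and}\qquad \omega(1,2,1)\le 25/8.
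\end{equation}

\section{Width and General Policies}

The notions in this section are from \citet{bg24}. We state them for arbitrary
\emph{conditions}, that is, Boolean functions of the state, of which tuples are a
special case. For a condition $c$, $\OPT(c)$ is the set of reachable states of
minimum cost among those that satisfy $c$. For a set $T$ of conditions,
$\OPT(T)=\bigcup_{c\in T}\OPT(c)$.

\begin{definition}[Admissibility and width]\label{def:adm}
A set $T$ of conditions is \textbf{admissible} for $P$ if
\begin{enumerate}[1.]
\item $s_0\in\OPT(T)$, and
\item every $s\in\OPT(T)$ is a goal state of cost $L$, or has a successor in
  $\OPT(T)$ of cost $\cost(s)+1$.
\end{enumerate}
The \textbf{width} $w(P)$ is the least $k$ for which some set of tuples of size at
most $k$ is admissible.
\end{definition}

Costs cannot increase forever. So if $T$ is admissible, every state in $\OPT(T)$ has
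cost at most $L$, and those of cost $L$ are goal states.

\begin{definition}[Policies and envelopes]
A \textbf{policy} $\pi$ for a class $\Q$ of problems selects, in each $P\in\Q$, a set
of transitions out of non-goal states. A $\pi$-trajectory is a path from $s_0$ made of
selected transitions. The policy is \textbf{optimal} if, in each $P\in\Q$, every
maximal $\pi$-trajectory is an optimal plan. A \textbf{closed $\pi$-envelope} is the
set of states on a non-empty family of goal-reaching $\pi$-trajectories. A set $T$ of
conditions \textbf{represents} $\pi$ in $P$ if $\OPT(T)$ is a closed $\pi$-envelope.
\end{definition}

Bonet and Geffner introduce closed envelopes through successors and predecessors,
and then describe and use them in the form given here. The next lemma is their
argument, which does not depend on the conditions being tuples.

\begin{lemma}[Representation and admissibility]\label{lem:rep}
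If $T$ represents an optimal policy in $P$, then $T$ is admissible for $P$.
\end{lemma}
\begin{proof}
The set $\OPT(T)$ is a non-empty union of optimal plans. On each of them, the $i$th
state has cost $i$, the first state is $s_0$, and the last is a goal of cost $L$.
\end{proof}

The result that we set out to improve is the following.

\begin{theorem}[Bonet and Geffner, 2024, Theorems 26 and 6]\label{thm:bg}
Let $\pi$ be an optimal policy for $\Q$, and let $P\in\Q$. If a set of tuples of size
at most $k$ represents $\pi$ in $P$, then $w(P)\le k$, and \iw{k} finds an optimal
plan with $\O(N^k)$ expansions in time $\O(bN^{2k-1})$.
\end{theorem}

\subsection{Safe Pruning}

All our algorithms are instances of the scheme below, and differ only in how the
states to keep are selected. The layers are lists, and each entry points to its
parent.

\begin{tcolorbox}[title=\textbf{Algorithm 1: Layered search},colback=black!4]
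Let $K_0=(s_0)$. For $i=1,2,\ldots$
\begin{enumerate}[1.]
\item Let $X_i$ list the successors of the states in $K_{i-1}$.
\item If $X_i$ contains a goal state, return the path to it.
\item Select a sublist $K_i$ of $X_i$, the \emph{kept} states. If it is empty, fail.
\end{enumerate}
\end{tcolorbox}

\begin{definition}[Safe selection]
The selection is \textbf{safe} for a class $\CC$ of conditions if every $c\in\CC$
that is true in a state of $X_i$ is true in a state of $K_j$ for some $j\le i$.
\end{definition}

\begin{lemma}[Optimality of safe search]\label{lem:safe}
If the selection is safe for $\CC$ and some $T\subseteq\CC$ is admissible for $P$,
then the layered search returns an optimal plan.
\end{lemma}
\begin{proof}
No goal is generated before layer $L$. We show by induction that for $i<L$, $K_i$
contains a state $s\in\OPT(T)$ of cost $i$. This holds for $i=0$. Given such a state
$s$, admissibility yields $c\in T$ and a successor $s'\in\OPT(c)$ of cost $i+1$, and
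$s'$ is in $X_{i+1}$. If $i+1=L$, then $s'$ is a goal and the search returns a plan of
length $L$. Otherwise, safety gives a state $r\in K_j$ with $j\le i+1$ that satisfies
$c$. Then $i+1=\cost(s')\le\cost(r)\le j\le i+1$. So $r$ is in $K_{i+1}$, has cost
$i+1$, and belongs to $\OPT(c)$.
\end{proof}

\section{Algebraic Width}

If atoms are read as $0/1$ variables, a tuple is true exactly when the product of its
atoms is non-zero. We now allow sums of such products.

\begin{definition}[Polynomial conditions and algebraic width]
A \textbf{polynomial condition} of degree at most $k$ has the form $f(s)\ne0$, where
\[
  f(s)=\sum_{t\subseteq s,\ |t|\le k} g_t
\]
and the coefficients $g_t$ belong to an abelian group. Different conditions may use
different groups. The \textbf{algebraic width} $\wa(P)$ is the least $k$ for which
some set of polynomial conditions of degree at most $k$ is admissible.
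\end{definition}

Clearly $\wa(P)\le w(P)$. Conjunctions of $k$ positive or negative literals have
degree at most $k$. Conditions of degree one can say that two counts differ, or that a
weighted count is not a multiple of some number, and these may involve all the atoms.

\subsection{Algorithm \lw{k}}

The polynomial conditions are too many to tabulate, but a safe selection can be made
without listing them. Let $\phi(s)\in\{0,1\}^D$ be the vector that tells which tuples
of size at most $k$ are true in $s$.

\begin{tcolorbox}[title=\textbf{Algorithm 2: Selection in the lattice search \lw{k}},colback=black!4]
Go through the states $s$ of $X_i$ in order. Keep $s$ iff $\phi(s)$ is not an integer
linear combination of the vectors $\phi(r)$ of the states $r$ kept so far, in this
layer or in earlier ones.
\end{tcolorbox}

\begin{theorem}[Properties of \lw{k}]\label{thm:lw}
The selection of \lw{k} is safe for all polynomial conditions of degree at most $k$.
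On any problem, \lw{k} keeps at most $D+\frac12D\log_2D$ states and runs in time
$bN^{\O(k)}$.
\end{theorem}
\begin{proof}
Let $f(s)\ne0$ for a discarded state $s$. Then $\phi(s)=\sum_rz_r\phi(r)$ for kept
states $r$ and integers $z_r$. The map $v\mapsto\sum_tv_tg_t$ is a homomorphism on
$\mathbb{Z}^D$ that sends each $\phi(r)$ to $f(r)$. Hence $f(s)=\sum_rz_rf(r)$, and
$f(r)\ne0$ for some kept $r$. This proves safety.

Let $\Lambda\subseteq\mathbb{Z}^D$ be the lattice generated by the kept vectors. Its
volume $V$ is the square root of the Gram determinant of a basis, with $V=1$ for the
zero lattice. This determinant is a positive integer, so $V\ge1$ at all times.
Consider the addition of a vector $v\notin\Lambda$.
\begin{enumerate}[a)]
\item If $v$ is outside the real span of $\Lambda$, it extends any basis of $\Lambda$
  to a basis of the new lattice. So $V$ is multiplied by the distance from $v$ to that
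  span, which is at most $\|v\|\le\sqrt D$. The rank grows, so this happens at most
  $D$ times.
\item Otherwise, $\Lambda$ has finite index at least $2$ in the new lattice, and $V$ is
  divided by this index.
\end{enumerate}
If the second case occurs $j$ times, then $1\le D^{D/2}2^{-j}$, which gives the bound
on the kept states.

At most $\O(bD\log D)$ states are thus tested. Each test asks whether a system of $D$
linear equations in $\O(D\log D)$ unknowns, with $0/1$ coefficients, has an integer
solution. This is decidable in polynomial time \citep{kb79}.
\end{proof}

\subsection{Optimal Policies and Algebraic Width}

We can now extend Theorem~\ref{thm:bg} from tuples to polynomials.

\begin{theorem}[Optimal policies and algebraic width]\label{thm:main}
Let $\pi$ be an optimal policy for $\Q$, and let $P\in\Q$. If a set $T$ of polynomial
conditions of degree at most $k$ represents $\pi$ in $P$, then $\wa(P)\le k$.
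Whenever $\wa(P)\le k$, \lw{k} finds an optimal plan with $\O(N^k\log N)$ expansions
in time $bN^{\O(k)}$. It is not given $\pi$, $T$, or the coefficient groups.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:rep}. The second follows from Lemma~\ref{lem:safe}
and Theorem~\ref{thm:lw}.
\end{proof}

The extension is strict, and the gap is of the largest possible order.

\begin{tcolorbox}[breakable,title=\textbf{Example 1: The Packing domain},colback=green!5,colframe=green!35!black]
\begin{itemize}
\item An agent packs $n\ge2$ items and then goes through an inspection. The problem
  $P_n$ has atoms $in(i)$ and $out(i)$ for each item $i$, and control atoms $start$,
  $short_0,\ldots,short_{n-1}$, $long_0,\ldots,long_n$, and $check_0,\ldots,check_n$.
  Thus $N=5n+3$. Initially $start$ and all $out(i)$ hold. The goal is $check_n$.
\item Every action replaces the current control atom by another one. From $start$,
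  the agent moves to $short_0$ or $long_0$. It advances along either chain by packing
  any unpacked item $i$, which replaces $out(i)$ by $in(i)$. From $short_{n-1}$ and
  from $long_n$, it moves to $check_0$. The move from $check_{j-1}$ to $check_j$
  requires $in(j)$.
\item The short chain leaves one item out, so the inspection fails. The policy $\pi$
  that takes the long chain, and then any applicable action, is optimal.
\end{itemize}
\end{tcolorbox}

\begin{theorem}[Separation]\label{thm:sep}
In $P_n$, the policy $\pi$ is represented by conditions of degree at most $2$, so
\lw{2} solves $P_n$ optimally. However, $w(P_n)>n$. Moreover, \iw{k} fails for
$1\le k\le n$, and it expands at least $2^n-1$ states for $k\ge n$.
\end{theorem}
\begin{proof}
Let $f_j=check_j\cdot(1-\sum_iout(i))$. At $check_j$, exactly one $out$ atom is true
after the short chain, and none after the long chain. Let $T$ consist of the atoms
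$start$ and $long_j$ and the conditions $f_j\ne0$, for $0\le j\le n$. All the reachable
states that satisfy a given member of $T$ have the same cost. So $\OPT(T)$ is the set
of all states on $\pi$-trajectories.

Every plan visits $s^*=\{check_0,in(1),\ldots,in(n)\}$, whose cost is $n+2$. Hence any
admissible set of tuples contains a tuple $t$ with $s^*\in\OPT(t)$. A subset of $s^*$
that omits $check_0$ is true in the parent of $s^*$. One that omits some $in(i)$ is
reached at cost $n+1$ through the short chain. So $t=s^*$ and $w(P_n)>n$.

We claim that for every $j\le n-1$ and every set $H$ of at most $\min(j,k-1)$ items,
\iw{k} expands a state in which $short_j$ holds and $H$ is packed. This is clear for
$j=0$. For $j>0$, remove one item from $H$, if there is any, and apply the claim for
$j-1$. The resulting expanded state has a successor in which $short_j$ holds and $H$
is packed. These atoms form a tuple of size at most $k$, and the first state that
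contains it is expanded. This proves the claim.

For $k\ge n$, the claim gives a different expanded state for every proper subset of the
items. For $k\le n$, it shows that every tuple $t\subseteq s^*$ with $check_0\in t$ and
$|t|\le k$ is seen at depth $n+1$. The other tuples of $s^*$ are true in its parent. So
$s^*$ is never expanded.
\end{proof}

One extra atom that records the use of the long chain would bring the width of $P_n$
down to at most $2$. Algebraic width is much less sensitive to such choices.

\begin{theorem}[Change of encoding]\label{thm:enc}
Let $P$ and $P'$ describe the same graph of reachable states, with the same initial and
goal states, using different atoms. Suppose that on these states every atom of $P'$
equals an integer polynomial of degree at most $d$ in the atoms of $P$. Then
$\wa(P)\le d\,\wa(P')\le d\,w(P')$.
\end{theorem}
\begin{proof}
Substitute these polynomials into an admissible set for $P'$, and simplify using
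$p^2=p$ for atoms $p$. Degrees grow by a factor of at most $d$, and the truth values on
reachable states do not change.
\end{proof}

In particular, $\wa$ is unaffected by adding negated atoms, or by adding or removing
linearly defined ones, like $clear(x)=1-hold(x)-\sum_yon(y,x)$ in Blocksworld.

\section{The Cost of Search}

We return to tuples, and in this section all tuples have size at most $k$. \iw{k}
spends time $\O(N^{k-1})$ on each of $\O(bN^k)$ generated states to decide whether it
is novel. Lemma~\ref{lem:safe} asks for less: states that are not novel may be kept,
as long as the total number stays small.

\subsection{Algorithm \ow{k}}

The search \ow{k} maintains a table in which each tuple is either \emph{free} or has an
\emph{owner}, a kept state that contains it. Owners never change. Initially, $s_0$ owns
the empty tuple and all other tuples are free.

For an atom $p$, let $X_{i,p}$ list the states in $X_i$ that contain $p$ while their
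parent does not. For $s\in X_{i,p}$, the pair $(s,p)$ is called a \emph{query}. It is
\emph{resolved} when every tuple $t$ with $p\in t\subseteq s$ is true in some kept
state. This is so, in particular, if $s$ is kept or if no such $t$ is free.

\begin{tcolorbox}[title=\textbf{Algorithm 3: Selection in the ownership search \ow{k}},colback=black!4]
Resolve all the queries of layer $i$ by assigning free tuples to states of $X_i$ that
contain them. Keep exactly the states that become owners.
\end{tcolorbox}

\begin{lemma}[Properties of \ow{k}]\label{lem:ow}
However the queries are resolved, \ow{k} keeps at most $D$ states, has $\O(bN^k)$
queries, and returns an optimal plan if $w(P)\le k$. In that case, $L\le D$.
\end{lemma}
\begin{proof}
Every kept state owns a tuple of its own, so at most $D$ states are kept and at most
$bD$ successors are generated. Each gives rise to $\O(1)$ queries. A tuple that is true
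in $s\in X_i$ is either true in the parent of $s$, which is kept, or contains an atom
$p$ for which $(s,p)$ is a query. The selection is thus safe for tuples, and
Lemma~\ref{lem:safe} applies. Finally, $K_0,\ldots,K_{L-1}$ are non-empty.
\end{proof}

We give three ways of resolving the queries, suited to different plan lengths.

\subsection{Short Plans}

A tuple of $s$ that is true in no kept state must include an atom of $s\setminus r$ for
every kept $r$. This permits a branching procedure in the style of \citet{monien85}.

\begin{theorem}[Branching on differences]\label{thm:short}
If $k\ge2$ and $w(P)\le k$, then \ow{k} can be run in time
$\O(bN^k\min(N,L)^{k-1})$.
\end{theorem}
\begin{proof}
To resolve $(s,p)$, visit the tuple $\{p\}$, where a visit to $u\subseteq s$ works as
follows. If $u$ is free, make $s$ its owner and end the query. Otherwise, let $r$ be the
owner of $u$, and if $|u|<k$, visit $u\cup\{p'\}$ for every $p'\in s\setminus r$.

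Suppose that no free tuple is met, and let $t$ be a tuple with $p\in t\subseteq s$. Take
a largest visited $u\subseteq t$, with owner $r$. If there were an atom
$p'\in t\setminus r$, then $p'\notin u$ and $|u|<k$, so $u\cup\{p'\}$ would have been
visited. Hence $t\subseteq r$, and the query is resolved.

Let $\Delta=\min(N,L)$. The search ends at layer $L$, so every generated state differs
from $s_0$ in $\O(\Delta)$ atoms. Store these atoms as a sorted list, obtained from the
list of the parent in time $\O(\Delta)$. Merging two lists gives $s\setminus r$, of size
$\O(\Delta)$, in time $\O(\Delta)$. A query makes $\O(\Delta^{k-1})$ visits, and only
$\O(\Delta^{k-2})$ of them need a merge. It therefore takes time $\O(\Delta^{k-1})$.
\end{proof}

\subsection{Batches of Queries}

Many queries with the same atom can be resolved together by a matrix product. For $0/1$
matrices $A$ and $A'$, a \emph{witness} for the entry $(u,v)$ is an index $y$ with
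$A_{uy}=A'_{yv}=1$. The next lemma is essentially due to \citet{an96}. We include a
proof because we need it for rectangular matrices.

\begin{lemma}[Witnesses]\label{lem:wit}
If $A$ and $A'$ have dimensions polynomial in $N$, then a witness for every non-zero
entry of $AA'$ can be found deterministically at the cost of $(\log N)^{\O(1)}$ integer
products of the same shape.
\end{lemma}
\begin{proof}
Let the inner dimension be $m\ge2$. For $Y\subseteq\{1,\ldots,m\}$, two products give
the number and the sum of the witnesses in $Y$ of every entry. This identifies the
witness whenever it is unique in $Y$.

Let $W$ be the set of non-zero entries that lack a witness at the start of a round. The
round begins with $Y=\{1,\ldots,m\}$ and repeats the following step until $Y$ is empty.
First record all unique witnesses. Call an entry of $W$ \emph{live} if it has no recorded
witness and has at least two witnesses in $Y$. A set $Z\subseteq Y$ \emph{traps} a live
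entry if it contains all its witnesses in $Y$.

Let $\theta=1/(4(1+\ln m))$, and consider the first $\lceil\theta^{-1}\log_2m\rceil$
primes. Two distinct indices are congruent modulo at most $\log_2m$ primes. So for one of
these primes $\rho$, the residue classes of $Y$ trap at most $\theta|W|$ entries in total.
The classes of size at least $|Y|/(2\rho)$ cover at least half of $Y$. One of them, $Z$,
therefore traps at most $2\theta|W||Z|/|Y|$ entries. Find such $\rho$ and $Z$ by trying
all choices, and remove $Z$ from $Y$.

The primes are polylogarithmic in $m$, and hence so is the number of products in a round.
The ratios $|Z|/|Y|$ add up to at most $1+\frac12+\cdots+\frac1m\le1+\ln m$, so the removed
classes trap at most $|W|/2$ entries. Every other entry of $W$ gets a witness. Thus
$\O(\log N)$ rounds suffice.
\end{proof}

Let $k_1=\lfloor(k-1)/2\rfloor$ and $k_2=\lceil(k-1)/2\rceil$. A \emph{batch} is a sublist
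$Y$ of some $X_{i,p}$, and it is processed as follows. For $s\in Y$ and tuples $u,v$ with
$|u|\le k_1$ and $|v|\le k_2$, let $A_{us}=1$ iff $u\subseteq s$, and $A'_{sv}=1$ iff
$v\subseteq s$. Compute witnesses for $AA'$. For each entry $(u,v)$ with witness $s$, assign
the tuple $\{p\}\cup u\cup v$ to $s$ if it is free.

This resolves $(s,p)$ for all $s\in Y$. Indeed, every tuple $t$ with $p\in t\subseteq s$ can
be written as $\{p\}\cup u\cup v$, and the entry $(u,v)$ is then non-zero.

\begin{theorem}[Batching]\label{thm:batch}
Let $k\ge3$ and $0\le\lambda<k-1$. If $w(P)\le k$ and $L\le N^\lambda$, then \ow{k} can be
run in time $\O(bN^{e+\eps})$, where $e=1+\lambda+\omega(k_1,\,k-1-\lambda,\,k_2)$.
\end{theorem}
\begin{proof}
Let $m=\lceil N^{k-1-\lambda}\rceil$. Cut every list $X_{i,p}$ into batches of size $m$ and
at most one smaller batch. There are at most $LN$ lists, of total length $\O(bN^k)$. So there
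are $\O(LN+bN^k/m)=\O(bN^{1+\lambda})$ batches. By Lemma~\ref{lem:wit}, each takes time
$\O(N^{\omega(k_1,k-1-\lambda,k_2)+\eps})$, which also covers building the matrices and
updating the table.
\end{proof}

\subsection{Long Plans}

When $L$ exceeds $N^{k-1}$, the lists $X_{i,p}$ may all be too short for batching. We then
share work across atoms and across consecutive layers, using the fact that a state differs
little from its recent ancestors.

\begin{theorem}[Sharing work across layers]\label{thm:long}
Let $k\ge3$, $0<\eta\le1$, and $0<\delta<(3-\omega)\eta/2$. If $w(P)\le k$ and
$L\le N^{k-\eta}$, then \ow{k} can be run in time $\O(bN^{2k-1-\delta})$.
\end{theorem}
\begin{proof}
Let $h=\lceil N^{1-\delta}\rceil$, $B=\lceil N^\eta\rceil$, and $m=\lceil\sqrt N\rceil$. Note
that $\delta<(3-\omega)/2\le1/2$. States are stored as bit vectors, at a total cost of
$\O(bN^{k+1})$, which is within the bound.

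\emph{Anchors.} Group the layers $1,2,\ldots$ into \emph{windows} of $h$ consecutive layers.
The only \emph{anchor} of the first window is $s_0$. The anchors of a later window are the
states in a shortest list $K_i$ of the preceding window. By Lemma~\ref{lem:ow}, all windows
together have at most $1+D/h$ anchors. A state $s$ descends from an anchor $r$ of its window
in at most $2h$ steps. Following parent pointers gives $r$, and the $\O(h)$ atoms on which $s$
and $r$ differ, in time $\O(h)$.

\emph{Tables.} At the start of a window, compute for all atoms $p\ne p'$ and anchors $r$
\[
  Z[p,p',r]=\bigl|\{\,t \text{ free}:\ \{p,p'\}\subseteq t\subseteq r\cup\{p,p'\}\,\}\bigr|.
\]
This is a matrix product whose inner index ranges over the tuples $u$ of size at most $k-2$.
The first factor tells whether $u$ avoids $p,p'$ and $u\cup\{p,p'\}$ is free. The second tells
whether $u\subseteq r$. For a window with $R$ anchors, padding and \eqref{eq:tile} give time
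$\O(N^k(R+B)B^{\omega-3+\eps})$. The sum of $R+B$ over all windows is at most
$1+D/h+(L/h+1)B=\O(N^k/h)$, since $LB=\O(N^k)$. All tables together thus take time
\[
  \O(N^{2k-1+\delta-(3-\omega)\eta+\eps})\subseteq\O(N^{2k-1-\delta}).
\]
During a window, we also maintain for each atom $p$ the list $J_p$ of the tuples that contain
$p$ and have received an owner since the window began.

\emph{Queries.} There are three cases. In the last two, the queries are handled one at a time.
\begin{enumerate}[1.]
\item $|X_{i,p}|\ge m$. Cut the list into at most $2|X_{i,p}|/m$ batches of size at most $m$.
  Since $k_1,k_2\ge1$, Lemma~\ref{lem:wit} and \eqref{eq:tile} give time
  $\O(N^{k-1}m^{\omega-2+\eps})$ per batch. There are $\O(bN^k/m)$ such batches in the whole
  search, for a total of $\O(bN^{2k-1-(3-\omega)/2+\eps})$.

\item $|X_{i,p}|<m$ and $|J_p|>N^{k-1-\delta}$. To resolve $(s,p)$, scan the $\O(N^{k-1})$ tuples
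  that contain $p$, and assign to $s$ a free one that is true in $s$, if there is any. Each tuple
  enters at most $k$ lists during the search. So this case arises for only $\O(N^{1+\delta})$ pairs
  of a window and an atom, and for fewer than $hm$ queries per pair. The total is
  $\O(N^{1+\delta}hmN^{k-1})=\O(N^{k+3/2})$, which is $\O(N^{2k-3/2})$ because $k\ge3$.

\item $|X_{i,p}|<m$ and $|J_p|\le N^{k-1-\delta}$. Let $r$ be the anchor of $s$. For all $p'\ne p$,
  we compute the number $z(p')$ of currently free tuples $t$ with
  $\{p,p'\}\subseteq t\subseteq s\cup\{p,p'\}$.

  Start from the values $Z[p,p',r]$ and subtract the contributions of the tuples in $J_p$. Each
  such tuple affects fewer than $k$ values, so this takes time $\O(N+|J_p|)$ and gives the current
  counts for $r$. The counts for $s$ and for $r$ differ only through tuples $u\cup\{p,p'\}$ in which
  $u$ has an atom on which $s$ and $r$ differ. There are $\O(hN^{k-3})$ of these for each $p'$, and
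  we correct for them one by one.

  If $z(p')>0$ for some $p'\in s$, scan the $\O(N^{k-2})$ tuples that contain $p$ and $p'$ to find a
  free one that is true in $s$, and assign it to $s$. Otherwise, the only tuple $t$ with
  $p\in t\subseteq s$ that can be free is $\{p\}$, and we assign it to $s$ if it is. The query takes
  time $\O(N^{k-1-\delta})$, for a total of $\O(bN^{2k-1-\delta})$.
\end{enumerate}
For $\eps$ small enough, all three totals are within the stated bound.
\end{proof}

\subsection{Optimal Policies and Search Time}

Under the hypothesis of Theorem~\ref{thm:bg}, we obtain the following running times.

\begin{theorem}[Optimal policies and search time]\label{thm:time}
Suppose that tuples of size at most $k$ represent an optimal policy in $P$, or more generally that
$w(P)\le k$. Then an optimal plan can be found deterministically, without knowing the policy or the
tuples, in time
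\begin{enumerate}[1.]
\item $\O(bN^k\min(N,L)^{k-1})$, if $k\ge2$;
\item $\O(bN^{25k/16+\lambda+1+\eps})$, if $k\ge3$ and $L\le N^\lambda$ for a fixed $0\le\lambda<k-1$;
\item $\O(bN^{2k-1-\eta/3})$, if $k\ge3$ and $L\le N^{k-\eta}$ for a fixed $0<\eta\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rep} and~\ref{lem:ow}, \ow{k} returns an optimal plan. The first bound is
Theorem~\ref{thm:short}. The second follows from Theorem~\ref{thm:batch} and \eqref{eq:omega}, since
$\omega(k_1,k-1-\lambda,k_2)\le\frac k2\,\omega(1,2,1)\le25k/16$. The third follows from
Theorem~\ref{thm:long}, since $\eta/3<3\eta/8\le(3-\omega)\eta/2$.
\end{proof}

For small $k$, Theorem~\ref{thm:batch} is sharper than the second bound. With $k=3$ and $L\le N$, it
gives $\O(bN^{4.25+\eps})$ in place of $\O(bN^5)$. The recent bounds \eqref{eq:omega} affect only the
constants, as any $\omega<3$ gives polynomial savings in Theorems~\ref{thm:batch} and~\ref{thm:long}.

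\section{Lower Bounds}

We finally examine how far the two hypotheses of Theorem~\ref{thm:main} can be weakened.

\subsection{Other Classes of Conditions}

A set $S$ of states is a \emph{star} for a class $\CC$ if every $s\in S$ satisfies some $c\in\CC$ that
is false on the rest of $S$. Let $\sigma(\CC)$ be the size of a largest star. This is the star number
of \citet{hy15}, with the center fixed at the condition that is always false. In the next theorem,
problems are given by a simulator for successors and goal tests, and transitions may flip any number
of atoms.

\begin{theorem}[Stars force search]\label{thm:star}
Let $\sigma=\sigma(\CC)\ge7$. There is a family of problems with $b\le2$ and $L\le\log_2\sigma$, each
with an optimal policy represented by a subset of $\CC$, such that any algorithm that solves each of
them with probability at least $1/2$ makes at least $\sigma/4-1$ goal tests in the worst case.
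\end{theorem}
\begin{proof}
Arrange a largest star as a heap-shaped binary tree rooted at $s_0$, and make one of its
$\lceil\sigma/2\rceil$ leaves the goal. The policy that follows the path to this leaf is optimal. It is
represented by the conditions that single out the states on the path. A deterministic algorithm with
at most $q$ goal tests succeeds for at most $q+1$ choices of the leaf. Averaging over the leaf and the
random choices of the algorithm gives $q+1\ge\sigma/4$.
\end{proof}

The states with exactly $k$ atoms form a star for tuples of size $k$, and any two of them differ in at
most $2k$ atoms. So a forward search needs $\Omega(N^k)$ expansions even with bounded flips, and
Theorem~\ref{thm:main} is optimal in this respect up to a logarithmic factor.

The form $f\ne0$ also matters. Each state $s$ is the only solution of the linear equation
$\sum_{p\in s}p-\sum_{p\notin s}p=|s|$, and of the corresponding inequality with $\ge$. Hence
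$\sigma=2^N$ for conditions $f=0$, and for conditions $f\ge0$, already at degree one.

\subsection{Almost Optimal Policies}

\begin{theorem}[One wasted step]\label{thm:np}
Consider the STRIPS problems $P$ in which a set of single atoms represents a policy whose maximal
trajectories all reach the goal within $L+1$ steps. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
algorithm finds a plan for all these problems.
\end{theorem}
\begin{proof}
Given a CNF formula $\psi$ with $n$ variables, we describe a problem as a program. Each line is a control
atom, and each Boolean register is a pair of complementary atoms. Each instruction reads and writes
$\O(1)$ registers, and so is expressed by $\O(1)$ STRIPS actions. There are registers $x_1,\ldots,x_n$,
$ok$, $g$, and work registers, all initially $0$. For $i=1,\ldots,n$, stage $i$ does the following.
\begin{enumerate}[1.]
\item Guess $z\in\{0,1\}^n$ into the work registers, one bit per line.
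\item By a straight-line computation, set $ok=1$ iff $z$ satisfies $\psi$ and $z_j=x_j$ for all $j<i$.
  Then set $x_i=z_i$ and clear the work registers.
\item If $ok=1$, clear it and enter stage $i+1$, in one step. Otherwise, go to the \emph{waiting line} of
  stage $i$. From there, a second step sets $x_i$ to either value and enters stage $i+1$.
\end{enumerate}
Stage $n+1$ evaluates $\psi(x)$ and moves to the goal line only if it is true. Every action has two copies,
which set $g$ to $0$ and to $1$, and no action reads $g$. The problem has polynomial size, and it has a plan
iff $\psi$ is satisfiable. It remains to show that it belongs to the stated class when $\psi$ is satisfiable.
Running the algorithm with a polynomial clock and checking its output then decides satisfiability.

Let $T$ be the set of reachable control atoms, and let $E$ be the set of states that can be reached without
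\emph{leaving} a waiting line. The length of a path is a number determined by its last line, plus the number
of waiting lines that it leaves. Every reachable line occurs in $E$. For ordinary lines, guess a fixed
satisfying assignment in every stage. The first waiting line has no waiting line before it. For the waiting
line of stage $i>1$, guess the fixed assignment in the earlier stages and then guess $z_1\ne x_1$. It follows
that $\OPT(T)=E$, and that the optimal plans are the plans that avoid waiting lines.

At the first line of stage $i+1$, for $i\ge1$, the states of $E$ are those where $x_1,\ldots,x_i$ extends to
a satisfying assignment, $g$ is arbitrary, and all other registers are $0$. All of them lie on optimal plans.
Call a state \emph{committed} if it lies on an optimal plan and has $g=1$. Define $\pi$ on $E$ as follows.
From committed states and from waiting lines, it selects the transitions to committed states. From any other
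state, it selects all transitions.

All selected transitions stay in $E$, and every non-goal state of $E$ has one. Indeed, a committed state can
continue its plan with $g=1$. At the waiting line of stage $i$, the prefix $x_1,\ldots,x_{i-1}$ extends to a
satisfying assignment, so some value of $x_i$ leads to a committed state. The remaining states have successors,
because the final test never fails in $E$. A $\pi$-trajectory stays committed once it has left a waiting line.
So every maximal one reaches the goal within $L+1$ steps.

Finally, every $s\in E$ is reached by a path that leaves no waiting line and has $g=0$ in all states before $s$.
This path is a $\pi$-trajectory, and it extends to the goal within $E$. Hence $E$ is a closed $\pi$-envelope.
\end{proof}

\section{Summary of Results and Meaning}

\begin{itemize}
\item Theorems~\ref{thm:main}--\ref{thm:enc}: \lw{k} is optimal whenever polynomial conditions of degree $k$
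  represent an optimal policy. Algebraic width is at most the width, and it can be constant when the width
  is linear in $N$.
\end{itemize}
\noindent\textbf{Meaning.}
\iw{k} keeps a state when it violates a constraint of the form ``these $k$ atoms are never true together''
that has held so far. \lw{k} keeps it when it violates any equation or congruence of degree $k$ that has held
so far. It thus obtains the guarantee of \iw{k} for all integer linear re-encodings of the problem at once.

\begin{itemize}
\item Theorem~\ref{thm:time}: The bound $\O(bN^{2k-1})$ is improved by a polynomial factor for $k\ge3$ when
  $L\le N^{k-\eta}$, and for $k=2$ when $L\le N^{1-\eta}$, for any fixed $\eta>0$.
\item Theorems~\ref{thm:star} and~\ref{thm:np}: The polynomial guarantee does not extend to unknown linear
  equations or thresholds in the simulator model. Unless $\mathrm{P}=\mathrm{NP}$, it does not extend to
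  policies that may waste one step.
\end{itemize}
\noindent\textbf{Meaning.}
A blind search cannot avoid the order $N^k$ expansions of \iw{k}, but it can often avoid much of the cost of
the novelty tests. Of the two hypotheses in Theorem~\ref{thm:bg}, the use of tuples can be relaxed considerably,
while optimality cannot be replaced by near-optimality.

\section{Extensions, Variations, and Limitations}

\noindent\textbf{Known coefficients.}
If all the polynomials are over one known field, the lattice can be replaced by the linear span over that field.
The proof of safety is the same, and at most $D$ states are kept, as in \iw{k}.

\medskip\noindent\textbf{Cases not improved.}
The two improvements are separate: the faster running times are for tuples, and we do not claim them for \lw{k}.
We obtain no polynomial speedup when $L=N^{k-o(1)}$, or when $k=2$ and $L\ge N^{1-o(1)}$. For short polynomial
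plans, the best leading coefficient of the exponent, between $1$ and $25/16$ in the simulator model, remains open.

\medskip\noindent\textbf{Practice.}
The bounds based on fast matrix multiplication are asymptotic, and the algorithms may use more memory than \iw{k}.
The Packing domain was built for the separation, and we have not evaluated \lw{k} on benchmarks.

\section{Related Work}

\noindent\textbf{Width and general policies.}
Width and \iw{k} are due to \citet{lg12}. The connection with optimal policies is due to \citet{bg21,bg24}, and
Lemma~\ref{lem:safe} abstracts their completeness arguments. \citet{mao23} bound the width by a regression measure,
and \citet{rosa26} define a width for numeric planning. \citet{dh24} compare novelty width with the dimension of
potential heuristics, which are also polynomials in the atoms. There the polynomial guides the search, while here it
is never constructed.

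\medskip\noindent\textbf{Complexity of width and novelty.}
\citet{nguyen26} and \citet{ks26} show that the width is hard to compute or approximate. Nguyen's construction also
uses one step of slack, and it forces large tuples through competing states that each miss one atom, as our Packing
domain does. It concerns estimating the width of a solved problem, while Theorem~\ref{thm:np} concerns finding a plan.
\citet{singh21} and \citet{aich26} make novelty tests cheaper by approximation or abstraction, and give up the guarantee
for problems of width $k$.

\medskip\noindent\textbf{Techniques.}
Propagating only linearly independent states is an idea from the computation of affine and polynomial program invariants
\citep{karr76,ms04}, and \citet{granger91} uses lattices for congruence invariants. Bounding a chain of lattices by their
volumes is a standard argument. The branching in Theorem~\ref{thm:short} follows the construction of representative sets
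by \citet{monien85}. Splitting tuples into parts to apply matrix multiplication goes back to \citet{np85}. Periodic
recomputation with lazy corrections is common in dynamic algebraic algorithms \citep[e.g.,][]{sankowski04}.

\section{Conclusions}

An unknown optimal policy makes a planning problem tractable under a weaker requirement than bounded width: it suffices
that non-vanishing conditions on polynomials of bounded degree represent the policy. When tuples of size $k\ge3$ represent
it, and the plan length is polynomially below the maximum $\O(N^k)$, an optimal plan can also be found polynomially faster
than the bound for \iw{k}. Both results use the same observation, that the search only needs to keep one achiever for each
condition, and need not test the conditions one by one.

\begin{thebibliography}{99}
\small

\bibitem[Aichm\"uller et al.(2026)]{aich26}
Aichm\"uller, M., St{\aa}hlberg, S., Funkquist, M., \& Geffner, H. (2026). Efficient lookahead encoding and abstracted
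width for learning general policies in classical planning. arXiv:2605.18674.

\bibitem[Alon and Naor(1996)]{an96}
Alon, N., \& Naor, M. (1996). Derandomization, witnesses for Boolean matrix multiplication and construction of perfect
hash functions. \emph{Algorithmica}, 16.

\bibitem[Amanov et al.(2026)]{abz26}
Amanov, A., van den Berg, M., \& Zuiddam, J. (2026). Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054.

\bibitem[Bonet and Geffner(2021)]{bg21}
Bonet, B., \& Geffner, H. (2021). General policies, representations, and planning width. In \emph{Proc.\ AAAI}.

\bibitem[Bonet and Geffner(2024)]{bg24}
Bonet, B., \& Geffner, H. (2024). General policies, subgoal structure, and planning width. \emph{JAIR}, 80.
Theorem numbers refer to arXiv:2311.05490.

\bibitem[Dold and Helmert(2024)]{dh24}
Dold, S., \& Helmert, M. (2024). Novelty vs.\ potential heuristics: A comparison of hardness measures for satisficing
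planning. In \emph{Proc.\ AAAI}.

\bibitem[Granger(1991)]{granger91}
Granger, P. (1991). Static analysis of linear congruence equalities among variables of a program. In \emph{Proc.\ TAPSOFT}.

\bibitem[Hanneke and Yang(2015)]{hy15}
Hanneke, S., \& Yang, L. (2015). Minimax analysis of active learning. \emph{JMLR}, 16.

\bibitem[Kaczmarczyk and Schierreich(2026)]{ks26}
Kaczmarczyk, A., \& Schierreich, \v{S}. (2026). Computing, or even approximating, planning width is hard, really.
arXiv:2612.25088.

\bibitem[Kannan and Bachem(1979)]{kb79}
Kannan, R., \& Bachem, A. (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer
matrix. \emph{SIAM J.\ Computing}, 8.

\bibitem[Karr(1976)]{karr76}
Karr, M. (1976). Affine relationships among variables of a program. \emph{Acta Informatica}, 6.

\bibitem[Lipovetzky and Geffner(2012)]{lg12}
Lipovetzky, N., \& Geffner, H. (2012). Width and serialization of classical planning problems. In \emph{Proc.\ ECAI}.

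\bibitem[Mao et al.(2023)]{mao23}
Mao, J., Lozano-P\'erez, T., Tenenbaum, J.~B., \& Kaelbling, L.~P. (2023). What planning problems can a relational neural
network solve? In \emph{Proc.\ NeurIPS}.

\bibitem[Monien(1985)]{monien85}
Monien, B. (1985). How to find long paths efficiently. \emph{Annals of Discrete Mathematics}, 25.

\bibitem[M\"uller-Olm and Seidl(2004)]{ms04}
M\"uller-Olm, M., \& Seidl, H. (2004). A note on Karr's algorithm. In \emph{Proc.\ ICALP}.

\bibitem[Ne\v{s}et\v{r}il and Poljak(1985)]{np85}
Ne\v{s}et\v{r}il, J., \& Poljak, S. (1985). On the complexity of the subgraph problem.
\emph{Comment.\ Math.\ Univ.\ Carolinae}, 26.

\bibitem[Nguyen(2026)]{nguyen26}
Nguyen, V.~B. (2026). Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

\bibitem[OpenAI(2026)]{openai26}
OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

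\bibitem[Rosa et al.(2026)]{rosa26}
Rosa, G., Honorio, J., Lipovetzky, N., Scala, E., \& Sardi\~na, S. (2026). A notion of width for numeric planning problems.
In \emph{ICAPS Workshop HSDIP}.

\bibitem[Sankowski(2004)]{sankowski04}
Sankowski, P. (2004). Dynamic transitive closure via dynamic matrix inverse. In \emph{Proc.\ FOCS}.

\bibitem[Singh et al.(2021)]{singh21}
Singh, A., Lipovetzky, N., Ramirez, M., \& Segovia-Aguas, J. (2021). Approximate novelty search. In \emph{Proc.\ ICAPS}.

\bibitem[Uzna\'nski(2026)]{uznanski26}
Uzna\'nski, P. (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

\end{thebibliography}

\end{document}
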